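# Stable Throughput of Non-Persistent CSMA with Exponential Backoff for Arbitrarily Large Populations

Claude

*Autonomous unpublished manuscript*

*Abstract* — We analyze the exact Markov chain of $n$ buffered nodes that run slotted non-persistent CSMA with untruncated Exponential Backoff. A head-of-line packet that has collided $k$ times seizes an idle mini-slot with probability $rq^k$, where $r$ is a sufficiently small constant independent of $n$. For every retransmission factor $q$, we prove that a single positive input rate makes the chain positive recurrent for all $n$. For $q\le 1/2$, which includes binary exponential backoff, the threshold between positive recurrence and transience is $(1-q)\ln\frac1{1-q}\big/(a+q)$, where $a$ is the propagation delay, up to a factor that tends to 1 as $r\to0$ and $nr\to\infty$. This is the boundary that Wong, Yin and Lee predicted under an independence assumption. In the same regime, each node can use its share of this rate whatever traffic the other nodes carry. The predicted bounded delay region, in contrast, disappears: for any fixed parameters and positive input rate, there is no stationary regime with finite mean delay once $n$ is large.

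## I. INTRODUCTION

Carrier sensing lets the users of a shared channel avoid most collisions, and Exponential Backoff is the usual way to resolve those that remain. Kleinrock and Tobagi [2] found the throughput of slotted non-persistent CSMA (NP-CSMA) as a function of the attempt rate. Their formula does not say which attempt rate a backoff rule produces, or whether the input buffers remain stable.

Wong, Yin and Lee [1] took up these questions by treating each buffer as a queue whose packets see a fixed success probability, in the spirit of [3]–[5]. Let $\lambda$ be the aggregate input rate and $q$ the retransmission factor. As the number of nodes $n$ grows, their stable throughput region [1, (34)] tends to the set of $q$ for which $\lambda\le\lambda^*(q)$, where

$$\lambda^*(q)=\frac{f(q)}{a+q},\qquad f(q)=(1-q)\ln\frac1{1-q}. \tag{1}$$

They also obtained a smaller region with bounded mean delay [1, (40)].

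Results for exact models have been much less favorable. Aldous [6] showed that binary exponential backoff is unstable at every positive rate when each packet has its own transmitter. Goldberg and Lapinskas [7] extended this to all backoff rules. For $n$ buffered nodes with immediate first transmission, Goodman *et al.* [8] proved that binary exponential backoff is stable at rates $n^{-\Omega(\log n)}$. Al-Ammal, Goldberg and MacKenzie [9] raised the rate to order $n^{-3/4-\delta}$, and Håstad, Leighton and Rogoff [10] proved instability above rate $1/2$ for large $n$. Mean-field limit theorems such as [11] let the transmission probabilities shrink like $1/n$.

The closest work concerns saturated nodes with fixed parameters. Barletta and Borgonovo [12] show that the saturated chain is ergodic when the initial transmission probability is below $q$, and Combes, Mathieu and Bonald [13] give a recursive recurrence criterion. It is also argued in [12] that the buffered system is stable below its saturation throughput, which is left to numerical evaluation, because an unstable system would behave like a saturated one. As we read it, that step requires all buffers to stay non-empty. It does not cover a network in which some queues grow while the others keep emptying. This is the main difficulty, since a node that has emptied returns with the highest transmission probability and could starve the backlogged nodes.

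We prove that such starvation does not occur when the initial transmission probability $r$ is a small constant and $nr$ is large. For *every* arrival pattern, the fraction of busy contention slots stays below $q$ by a margin of order $1/(nr)$, and for $q\le1/2$ we find the sharp constant (Theorem 1). This yields a stable input rate independent of $n$, and confirms (1) asymptotically for $q\le1/2$ (Theorem 2). To our knowledge, no such rate was previously proved for untruncated Exponential Backoff with parameters independent of $n$. We also show that the mean delay is infinite for large $n$ (Theorem 3).

Section II defines the chain, and Section III computes the drift of one buffer. Section IV derives the stable region from Theorem 1, which is proved in Sections V and VI. Section VII treats the delay, and Section VIII concludes.

## II. MARKOV CHAIN OF SLOTTED NP-CSMA

A packet takes one slot to transmit, and a mini-slot has length $a$, where $1/a$ is an integer. In every mini-slot, each of the $n$ nodes independently receives a packet with probability $\lambda a/n\in(0,1)$. Buffers are infinite and first-in-first-out.

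A head-of-line (HOL) packet is in *phase* $k$ if it has collided $k$ times. It senses the channel in each mini-slot with probability $rq^k$, where $r,q\in(0,1)$, and transmits if the channel is idle. The choice $r=a$ gives the attempt rate $q^k$ per slot used in [1, (18)]. Unlike the HOL model of [1, Sec. III], our sensing times are memoryless, also for fresh packets.

Time therefore splits into *epochs*. At the start of an epoch the HOL packets transmit independently. If none does, the epoch is idle and lasts $a$. Otherwise it is busy and lasts $1+a$. A packet transmitted alone departs, and colliding packets each move up one phase.

Let $Q_i$ and $k_i$ be the queue length and phase of node $i$ at the start of an epoch, with $k_i=0$ if $Q_i=0$. These variables form a Markov chain. Every state can be emptied, so the chain is irreducible on the states reachable from the empty one. We write $\mathcal DV$ for the conditional expected change of $V$ over one epoch.

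In a given state, let $x_k$ be the number of HOL packets in phase $k$, and let $p_i$ be the transmission probability of node $i$. Put $G=\sum_ip_i$ and $G_{>k}=\sum_{l>k}rq^lx_l$. The busy probability and its normalized value are

$$\beta=1-\prod_i(1-p_i),\qquad t=\beta/q .$$

If $s_i$ is the probability that node $i$ succeeds, then

$$\Pr\{i\text{ collides}\}=p_i(\beta-s_i),\qquad s_i=p_i(1-\beta+s_i)=\frac{p_i(1-\beta)}{1-p_i}. \tag{2}$$

We also have

$$\sum_is_i\le\frac{(1-\beta)G}{1-r}\le\frac{f(\beta)}{1-r},\qquad\text{and}\qquad 0\le\beta-(1-e^{-G})\le r\quad\text{if } r\le\tfrac12 . \tag{3}$$

## III. QUEUING MODEL OF INPUT BUFFER

As in [9] and [10], we combine the queue length with the window $W_i=q^{-k_i}$. For a non-empty node, (2) gives

$$\mathcal DW_i=r(t-1)+(1-r/q)s_i,\qquad \mathcal DQ_i=\frac\lambda n(a+\beta)-s_i . \tag{4}$$

For $r<q$ the success probability can be eliminated:

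$$\mathcal D\big[(1-r/q)Q_i+W_i\big]\le\frac\lambda n(a+qt)+r(t-1). \tag{5}$$

The other nodes affect this bound only through $t$. The window makes rare large jumps, but $E[(\Delta W_i)^2]\le rW_i/q^2$ in every state. The next lemma handles these jumps. A function of the same form is used in [13].

**Lemma 1.** *Let $V\ge1$ be an adapted process whose increment has conditional second moment at most $C_0V$. Suppose that $\mathcal DV\le-\delta<0$ whenever $V>C_0$. Then $\mathcal D(V\ln V)\le C_0'-\delta\ln V$ for some constant $C_0'$.*

Proof: Take conditional expectations in $v'\ln v'\le v\ln v+(1+\ln v)(v'-v)+(v'-v)^2/v$. □

## IV. STABLE REGIONS

Suppose that $t$ were constant and equal to $1-u$, with $u$ small. Phase $k$ would then hold about $e^{-uk}f(q)/r$ packets. Since there are at most $n$ HOL packets, $u$ would be at least about $f(q)/(nr)$. The first theorem recovers this conclusion with no assumption on how $t$ fluctuates.

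**Theorem 1.** *For every $q\in(0,1)$ there is $\sigma\in(0,f(q)]$, with $\sigma=f(q)$ if $q\le1/2$, that has the following property. For every $\varepsilon\in(0,1)$ there are $r_0>0$ and $C$ such that, if $r\le r_0$ and $n\ge C/r$, some bounded function $\Phi$ of $(x_k)_{k\ge1}$ satisfies*

$$\mathcal D\Phi\ge(1+u)t-1,\qquad u=\frac{(1-\varepsilon)\sigma}{nr}, \tag{6}$$

*in every state with at most $n$ HOL packets.*

Arrivals change only $x_0$, on which $\Phi$ does not depend. Hence the long-run busy fraction of epochs is at most $q/(1+u)$, even if an adversary who watches the network chooses the arrivals. We prove Theorem 1 in Sections V and VI. It gives the following stable region.

**Theorem 2.** *Fix $q,\varepsilon\in(0,1)$. There are $r_0,c>0$ and $C$, independent of $a$, $n$ and $\lambda$, such that the following hold for $r\le r_0$.*

*(a) If $n\ge C/r$ and $\lambda\le(1-\varepsilon)\sigma/(a+q)$, the chain is positive recurrent. If node $i$ keeps this input while the other nodes receive arbitrary non-anticipating traffic, the time averages of $E\ln(1+Q_i)$ remain bounded.*

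*(b) If $n\ge C/r$ and $\lambda\ge(1+\varepsilon)\lambda^*(q)$, the chain is transient.*

*(c) If $\lambda\le cr/(a+r)$, the chain is positive recurrent for every $n\ge1$.*

Proof: Take $r_0<q$.

(a) Apply Theorem 1 with $\varepsilon/2$, and take $C$ large enough that $u\le\varepsilon/2$. Put

$$V_i=(1-r/q)Q_i+W_i+\frac{r+\lambda q/n}{1+u}\,(\sup\Phi-\Phi).$$

By (5) and (6), whenever $Q_i>0$,

$$\mathcal DV_i\le\frac{\lambda(a+q)}n-\frac{ru}{1+u}<0. \tag{7}$$

When $Q_i=0$, $V_i$ is bounded. Lemma 1 therefore gives $\mathcal D(V_i\ln V_i)\le C_0'-\delta\ln V_i$, whatever the other nodes receive. Summing over time proves the second claim. Summing over $i$ gives a non-negative function with drift at most $-1$ outside a finite set, so Foster's criterion proves the first.

(b) Consider the saturated phase chain, in which every departure is followed by a new HOL packet. By (4) and (6), the drift of $W_i+r(\sup\Phi-\Phi)/(1+u)$ is at most $-ru/(1+u)+r/W_i$. Lemma 1 and Foster's criterion show that this chain is positive recurrent.

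An integrable increment of a stationary sequence has mean zero. Thus (4) and symmetry give

$$r(1-Et)=(1-r/q)Es_i\in[0,1/n].$$

Hence $q(1-1/C)\le E\beta\le q$. By (3) and the concavity of $f$, each node sends at most $f(E\beta)/(n(1-r))$ packets per epoch on average. It receives $\lambda(a+E\beta)/n$, which is larger if $C$ is large and $r_0$ is small.

By the ergodic theorem, the cumulative net input of every node tends to $+\infty$. Start the buffered chain with all phases zero and sufficiently long queues. With positive probability it agrees with the saturated chain forever and never empties. It is therefore transient.

(c) Part (a) covers $n\ge n_1:=\lceil C/r\rceil$. For smaller $n$, use the function $\Phi$ constructed for $n_1$, whose $u$ is bounded below by a positive constant. Since $\beta\le nr$, the right side of (5) is at most $\lambda(a+r)+r(t-1)$. The argument of (a) then applies whenever $\lambda(a+r)<ru/(1+u)$. □

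For $q\le1/2$, parts (a) and (b) locate the threshold at $(1\pm\varepsilon)\lambda^*(q)$. For example, with $q=1/2$ and $r=a$, the threshold tends to $\ln2$ as $a\to0$ and $na\to\infty$, however fast $n$ grows. For slotted ALOHA, where every epoch lasts one slot, the proofs of (a) and (b) apply with $a+\beta$ and $a+q$ replaced by 1.

## V. ANALYSIS OF SHALLOW PHASES

We split the phases at a large integer $J$. This section shows that a busy channel must send a steady flow of packets through phase $J$. Section VI shows that the flow cannot then be lost, however many phases follow.

Constants in $O(\cdot)$ depend only on $q$ and $\varepsilon$, and those in $O_J(\cdot)$ may also depend on $J$. We choose $J$ first and $r_0$ afterwards. Put $A=\sigma/r$ and $\xi_k=x_k/A$.

### A. Fluid Inequality

Define

$$g_i=(1-q)q^i\xi_i,\qquad F_k=q^{J+1}+\sum_{i=k}^Jg_i,\qquad \ell_k=\ln\frac{F_k}{q^k},\qquad z_k=\ell_{k-1}-\ell_k . \tag{8}$$

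Then $\ell_{J+1}=0$, $\ell_0=\sum_{k=1}^{J+1}z_k$, and $z_k\ge-\Lambda$, where $\Lambda=\ln(1/q)$.

Treat $\beta=qt\in[0,1]$ as a free parameter for the moment. The fluid velocity of $F_k$, for $1\le k\le J$, is $\dot F_k=\sum_{i=k}^Jq^i(\beta g_{i-1}-g_i)$. With $H_k=\sum_{i=k}^Jq^{i-k}g_i/F_k\le1$, we have

$$q^{-k}\frac{\dot F_k}{F_k}=te^{z_k}-\beta-(1-\beta q)H_k-\beta q^{J+1-k}\frac{g_J}{F_k}. \tag{9}$$

Let $b_k=1+q-q^k$ and $d=q/(1-q^2)$, and put

$$D=\sum_{k=1}^Jb_kq^{-k}\frac{\dot F_k}{F_k}+(1-q^{J+1})t\xi_J,\qquad \Omega=\sum_{k=1}^Jb_kH_k . \tag{10}$$

The last term of $D$ equals $tb_{J+1}(e^{z_{J+1}}-q)$, where we set $b_{J+1}=(1-q^{J+1})/(1-q)\ge1+q$. By induction,

$$(1-q)\sum_{k=1}^ib_kq^{2(i-k)}=1-q^i\qquad(i\le J). \tag{11}$$

To bound $\Omega$, extend the sequences by $g_i=(1-q)q^i$ and $F_i=q^i$ for $i>J$. Summation by parts and $e^x\ge1+x$ give

$$H_k\le\sum_{i\ge k}q^{i-k}\frac{g_i}{F_k}=1-(1-q)\sum_{j\ge1}q^{2j-1}e^{\ell_{k+j}-\ell_k}\le\frac{1+\sum_{m>k}q^{2(m-k)-1}z_m}{1+q}.$$

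Using (11) and $z_m\ge-\Lambda$, we obtain

$$\Omega\le J+d\sum_{m=1}^{J+1}(1-q^{m-1})z_m\le J+d\ell_0+O(1). \tag{12}$$

The fluid value of the busy probability is $\tilde\beta=1-\exp(-\sigma F_0/(1-q))$.

**Lemma 2.** *There are $\sigma=\sigma(q)\in(0,f(q)]$, equal to $f(q)$ for $q\le1/2$, and $J''=J+O(1)$ such that, for all $\xi_0,\dots,\xi_J\ge0$ and $\beta=\tilde\beta$,*

$$D\ge J''(t-1)+1-q^J . \tag{13}$$

Proof: The relation $\beta=\tilde\beta$ says that $\ell_0=\ell_*+\ln t+\varrho(t)$, where

$$\ell_*=\ln\frac{f(q)}\sigma,\qquad \varrho(t)=\ln\frac{\ln(1-qt)}{t\ln(1-q)} .$$

Up to an additive constant, $\varrho(t)=\ln\int_0^1(1-qtv)^{-1}dv$. So $\varrho$ is increasing and convex, and $\varrho(1)=0$. In particular $(t-1)\varrho(t)\ge0$ and $\varrho(t)\ge\varrho'(1)(t-1)$. It follows that

$$\big(t+d(t-1)\big)\ell_0\ge\ell_*+C_1(t-1)+K(t), \tag{14}$$

where $C_1=(1+d)\ell_*+1+\varrho'(1)$ and

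$$K(t)=t\ln t-t+1+d(t-1)\ln t\ge0 .$$

Next, $b_ke^{z}\ge(1+q)\big(1+z+\ln\frac{b_k}{1+q}\big)$. Together with (9) and (12), this gives

$$\begin{aligned}D&\ge t(1+q)(J+\ell_0)-qt(1+q)J-(1-q^2t)(J+d\ell_0)-O(1)\\&=J(t-1)+\big(t+d(t-1)\big)\ell_0-O(1).\end{aligned}$$

The constant in this $O(1)$ depends only on $q$. For $q>1/2$, choose $\sigma$ so small that $\ell_*$ exceeds it by 1, and apply (14). For $q\le1/2$, Appendix I shows that $\ell_*=0$ suffices. □

### B. Drift of the Markov Chain

From now on $\beta$ is the true busy probability. Put $J'=J''-1+1/J$ and

$$\Psi=\frac1{J'}\sum_{k=1}^Jb_kq^{-k}\psi_k,\qquad \psi_k=\min\Big\{\ln\frac{F_k}{F_{J+1}},\ 3(J+1-k)\ln J\Big\}.$$

This function depends only on $x_1,\dots,x_J$. It takes values in $[0,\bar\Psi]$, where $\bar\Psi=O(q^{-J}\ln J/J)$.

**Lemma 3.** *If $J$ is large and $r$ is small, then in every state*

$$\frac{\mathcal D\Psi}r+\frac t{J'}\min\{\xi_J,J^3\}\ge t-1+t\Big(\frac1J-O(J^{-2})\Big)+\frac1{2J^2}-O(J^2)G_{>J}. \tag{15}$$

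Proof: Fix $k$, and fix a set of phase-$(k-1)$ packets that contribute at most $J^2F_k$ to $g_{k-1}$. Let $X^+$ be the relative increase of $F_k$ that these packets cause in one epoch. Let $X^-$ be the relative decrease caused by packets in phases $k,\dots,J$.

Each packet contributes $O_J(r)$ to these variables, and the largest possible contributions sum to at most $J^2+1$. Packets transmit independently, each with probability at most $r$. Hence $E(X^++X^-)^2=O_J(r^2)$. Also $EX^-\le rq^kH_k$.

Use Taylor's formula when the relative changes are at most $1/2$, and the boundedness of $\psi_k$ otherwise. This always gives $\mathcal D\psi_k\ge-EX^--O_J(r^2)$. If $\psi_k$ is at least 1 below its cap, it gives $\mathcal D\psi_k\ge E(X^+-X^-)-O_J(r^2)$.

Let $\mathcal L$ be $J'$ times the left side of (15). By (3), $|\beta-\tilde\beta|=O(q^J+G_{>J}+r)$. We claim that

$$\mathcal L\ge J''(t-1)+1-O(J^3)(q^J+G_{>J})-O_J(r). \tag{16}$$

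Suppose first that $F_{m-1}\le J^2F_m$ for all $1\le m\le J+1$. Then every $\psi_k$ is at least 1 below its cap, and $\xi_J\le J^3$. Taking all phase-$(k-1)$ packets and using (2), we get $\mathcal L\ge D-O_J(r)$. Here $D$ is affine in $\beta$ with slope $O(J^3)$, so (16) follows from Lemma 2.

Otherwise, let $m$ be the largest index with $F_{m-1}>J^2F_m$. If $m\le J$, then $\psi_m$ is at least 1 below its cap, and we select phase-$(m-1)$ packets that contribute between $J^2F_m/2$ and $J^2F_m$. If $m=J+1$, then $\xi_J\ge q(J^2-1)$. In both cases

$$\mathcal L\ge\beta J^2/2-\Omega-O_J(r).$$

It remains to check that $\tilde\beta J^2/2-\Omega\ge J''(\tilde\beta/q-1)+1$ for large $J$. This is clear if $\Omega\le J''-1$. If not, (12) gives $\ell_0\ge-O(1)$, so $\tilde\beta$ is bounded away from zero, and $\Omega\le2J$ suffices. This proves (16).

Finally, $J''(t-1)+1=J'(t-1)+(1-1/J)t+1/J$. Dividing (16) by $J'$ gives (15). □

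## VI. ANALYSIS OF DEEP PHASES

The number of relevant phases grows linearly in $n$, while each phase holds only about $A$ packets. The errors caused by fluctuations must therefore be summable over the phases. We give the deep packets weights that add up to at most one, and give the remaining weight to $\Psi$.

### A. Potential Function

Let $B=\ln(4/\varepsilon)$, and fix an integer $L\in[\varepsilon/(4u),B/u]$. By taking $C$ large we may assume that $u\le J^{-2}$, $L>J$, and $G_{>L}\le nrq^L\le q^J$. For $k>J$, put

$$\gamma_k=k^{-1/2},\quad\eta_k=k^{-1/4},\quad\alpha_k=k^{-1}-k^{-5/4},\quad\tau_k=k^{-1}-k^{-6/5}-u,\quad w_k=q^{-k}(1-k^{-2}).$$

Define $\theta_{J+1}=(1+J^{-1/2})/(JA)$ and $\theta_{k+1}=(1-\tau_k)\theta_k$. For $k\le L$ we have $\tau_k=O(1/k)$ and

$$\frac1{kA}\le\theta_{k+1}\le(1+o(1))\frac{e^{uk}}{kA}, \tag{17}$$

where $o(1)\to0$ as $J\to\infty$. In particular, $r/k\le\theta_k\le1/k$ for $J<k\le L+1$ when $r$ is small.

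Let $S$ be a finite set of packets with phases in $(J,L+1]$. For a packet $i$, write $\theta(i)$ for the $\theta_k$ of its phase. For packets $i,j$ in phases $k\le l$, let

$$\kappa_{ij}=\kappa_{ji}=(1-\eta_k)\prod_{m=k}^{l-1}(1-\gamma_m).$$

Define

$$P(S)=\exp\Big(-\sum_{i\in S}\theta(i)-\sum_{\{i,j\}\subset S}\kappa_{ij}\theta(i)\theta(j)\Big).$$

For $i\notin S$, let $h_i(S)=1+\sum_{j\in S}\kappa_{ij}\theta(j)$. The *marginal* of $i$ is

$$m_i(S)=P(S)-P(S\cup i)=P(S)\big(1-e^{-\theta(i)h_i(S)}\big).$$

Adding a packet $j$ to $S$ multiplies $P(S)$ by $e^{-\theta(j)h_j(S)}$. By concavity, it multiplies the second factor by at most $1+\kappa_{ij}\theta(j)$. Hence

$$m_i(S\cup j)\le m_i(S)\,e^{-\theta(j)(h_j(S)-\kappa_{ij})}\le m_i(S). \tag{18}$$

Let $S_k$ consist of the packets of $S$ in phases at least $k$. Put $P_k=P(S_k)$, $P=P_{J+1}$ and $y_k=P_{k+1}-P_k$, so that $\sum_ky_k=1-P$. For $c\in[0,\bar\Psi]$, define

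$$\Gamma_c(S)=\sum_{k>J}w_ky_k+cP=w_{L+1}-\sum_{j=J+1}^{L+1}\delta_jP_j. \tag{19}$$

Here $\delta_{J+1}=w_{J+1}-c$ and $\delta_j=w_j-w_{j-1}$ for $j>J+1$. All the $\delta_j$ are positive.

With $x_k$ counting the phase-$k$ packets of $S$, we use the following quantities:

$$Z_k=\sum_{l>k}\theta_lx_l\prod_{m=k}^{l-1}(1-\gamma_m),\qquad h_k=1+(1-\eta_k)Z_k,\qquad \omega_k=\theta_kh_k,\qquad\mu_k=1-e^{-\omega_k},$$

$$\hat x_k=\min\{x_k,\lceil2/\mu_k\rceil\},\qquad Y_k=\hat x_k\mu_kP_{k+1},\qquad \zeta_k=\frac{y_k}{P_{k+1}},\qquad\chi_k=\min\{1,\omega_k(x_k-1)_+\}.$$

Thus $\mu_kP_{k+1}$ is the marginal of the first phase-$k$ packet added to $S_{k+1}$. By (18), $\zeta_k\le x_k\mu_k$. Consequently

$$\zeta_k\le\chi_k+\omega_k,\qquad \min\{1,\theta_kx_k\}\le\chi_k+\omega_k,\qquad \omega_k\le(1+Z_k)/k. \tag{20}$$

Since $P_{k+1}\ge P_ke^{\theta_kx_k}$, we also have

$$\theta_kx_kP_k\le y_k. \tag{21}$$

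**Lemma 4.** $(1+\eta_k\chi_k/4)\,y_k\le Y_k\le4y_k$.

Proof: We have $\hat x_k\mu_k\le3$, so $\zeta_k\ge1-e^{-\hat x_k\mu_k}\ge\hat x_k\mu_k/4$. This is the upper bound.

If $\hat x_k<x_k$, then $Y_k\ge2P_{k+1}\ge2y_k$. Otherwise, add the phase-$k$ packets one at a time. By (18), each addition multiplies the next marginal by at most $e^{-\eta_k\omega_k}$. By concavity,

$$Y_k-y_k\ge\mu_kP_{k+1}\sum_{0\le j<x_k}\eta_k(1-e^{-j\omega_k})\ge\frac{\eta_kY_k}2\big(1-e^{-(x_k-1)_+\omega_k}\big)\ge\frac{\eta_k\chi_kY_k}4 .\qquad\square$$

### B. Gain from One Collision

Let $\nu_k=\min\{\gamma_kZ_k,2\alpha_k\}$.

**Lemma 5.** *There is a constant $C_2$ such that, for all $c\in[0,\bar\Psi]$, moving one packet of $S$ from phase $k\le L$ to phase $k+1$ increases $\Gamma_c$ by at least $q^{-k}\mu_kP_{k+1}R_k$, where*

$$R_k=\frac{1-q+\nu_k-\tau_k}q-C_2k^{-5/4}-C_2\gamma_k\sum_{J<m\le k}q^{k-m}\frac{y_m}{P_{k+1}}. \tag{22}$$

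*In particular, $R_k=1/q-1+O(\gamma_k)$, so every such move increases $\Gamma_c$ when $J$ is large.*

Proof: We drop the index $k$ from $\gamma,\tau,\nu,\theta,h,\omega$ and $\mu$. The move increases $-\ln P_{k+1}$ by

$$\omega^+=\theta_{k+1}\Big(1+\frac{(1-\eta_{k+1})Z_k}{1-\gamma}\Big)\ge\omega(1-\tau)\Big(1+\gamma\,\frac{h-1}h\Big).$$

The ratio $(h-1)/h$ increases with $Z_k$. Evaluating it at $\nu/\gamma\le2k^{-1/2}$ gives $\omega^+\ge\omega(1+\rho)$, where $\rho=\nu-\tau-O(k^{-5/4})$ and $|\rho|=O(1/k)$. Uniformly in $\omega>0$,

$$e^{-\omega}-e^{-\omega(1+\rho)}=\rho\mu+O(|\rho|\mu^2).$$

Since $\mu P_{k+1}\le y_k$, the move lowers $P_{k+1}$ by at least $\mu[(1+\rho)P_{k+1}-O(\gamma)y_k]$.

Now let $J<j\le k$. Let $Z'$ be the sum of $\theta(i)$ over the other packets in phases $j,\dots,k$. Each of their pair terms with the moving packet is multiplied by $(1-\tau)(1-\gamma)\ge1-2\gamma$. Hence $-\ln P_j$ increases by at least $\omega\rho-2\gamma\theta Z'$.

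Put $P'=P_je^\omega$, so that $P_j\le P'$ and $P'e^{Z'}\le P_{k+1}$. The move lowers $P_j$ by at least

$$P'\big(e^{-\omega}-e^{-\omega(1+\rho)}\big)-P'\big(e^{2\gamma\theta Z'}-1\big).$$

By convexity, the subtracted term is at most $2\gamma\theta P'(e^{Z'}-1)\le2\gamma\theta(P_{k+1}-P_j)$. As $\theta\le2\mu$, the decrease of $P_j$ is at least

$$\mu\big[\rho P_{k+1}-O(\gamma)(P_{k+1}-P_j)\big].$$

Insert these bounds in (19), and use

$$\delta_j=O(q^{-j}),\qquad q^k\delta_{k+1}=\frac1q-1+O(k^{-2}),\qquad q^k\sum_{j\le k+1}\delta_j=q^k(w_{k+1}-c)=\frac1q+O(k^{-1/4}).$$

Writing $P_{k+1}-P_j=\sum_{m=j}^ky_m$ gives (22). □

### C. Summation over the Phases

The next lemma is a discrete inequality of Hardy type. Its proof follows the familiar method of subtracting a telescoping sum.

**Lemma 6.** *If $S$ has no packet in phase $L+1$ and $J$ is large, then*

$$q\sum_{k=J+1}^LY_kR_k\ge(1-q+u)(1-P)+\alpha_L-P\big(\alpha_{J+1}+2J^{-3/2}\big)+\frac12\sum_kk^{-6/5}y_k . \tag{23}$$

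Proof: For $m\le k$ we have $\zeta_ky_m=\zeta_k\zeta_mP_{m+1}\le(\zeta_ky_k+\zeta_my_m)/2$ and $\gamma_k\le\gamma_m$. So the last term of (22), multiplied by $y_k$ and summed over $k$, is $O(\sum_k\gamma_k\zeta_ky_k)$. By Lemma 4, for some constant $c_0>0$,

$$q\sum_kY_kR_k\ge\sum_ky_k\big[1-q+\nu_k-\tau_k+c_0\eta_k\chi_k-O(\gamma_k\zeta_k)-O(k^{-5/4})\big]. \tag{24}$$

Define

$$I_k(Z)=\int_0^Z(2\alpha_k-\gamma_ks)_+\,ds\le2k^{-3/2},\qquad v_k(Z)=\alpha_k+I_k(Z)-k^{-5/4}Z .$$

We first show that

$$v_{k+1}(Z)\le v_k\big((1-\gamma_k)Z\big)\qquad(Z\ge0). \tag{25}$$

The linear terms compare correctly, because $(k/(k+1))^{5/4}\ge1-\gamma_k$. Next, $I_{k+1}(Z)\le I_k(Z)+O(k^{-5/2})$, and

$$I_k(Z)-I_k((1-\gamma_k)Z)\le\gamma_kZ\big(2\alpha_k-\gamma_k(1-\gamma_k)Z\big)_+\le\frac{\alpha_k^2}{1-\gamma_k}=\alpha_k^2+O(k^{-5/2}).$$

Since $\alpha_k-\alpha_{k+1}-\alpha_k^2=\frac34k^{-9/4}+O(k^{-5/2})$, (25) follows.

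Let $T_k=P_{k+1}v_k(Z_k)-P_kv_k(Z_k+\theta_kx_k)$. We have $Z_k=(1-\gamma_k)(Z_{k+1}+\theta_{k+1}x_{k+1})$ and $Z_L=0$. Thus (25) gives

$$\sum_{k=J+1}^LT_k\ge\alpha_L-P\big(\alpha_{J+1}+2J^{-3/2}\big). \tag{26}$$

We now bound $T_k$ from above. By (21), the linear part of $v_k$ contributes at most $k^{-5/4}y_k(1-Z_k)$. The rest contributes at most

$$y_k(\alpha_k+2k^{-3/2})-P_{k+1}\theta_kx_k\,(2\alpha_k-\gamma_kZ_k-\gamma_k\theta_kx_k)_+ .$$

If the last factor is positive, then $h_k\le1+2k^{-1/2}$, and so $P_{k+1}\theta_kx_k\ge y_k/h_k\ge y_k(1-2k^{-1/2})$. That factor always lies between $2\alpha_k-\nu_k-\gamma_k\min\{1,\theta_kx_k\}$ and $2/k$. Therefore

$$T_k\le y_k\big[\nu_k-\alpha_k+\gamma_k\min\{1,\theta_kx_k\}-k^{-5/4}Z_k+O(k^{-5/4})\big]. \tag{27}$$

Use (27) to bound $y_k(\nu_k-\alpha_k)$ in (24), and note that $\alpha_k-\tau_k=u+k^{-6/5}-k^{-5/4}$. By (20), the $k$th term of (24) is at least

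$$(1-q+u)y_k+T_k+y_k\Big[k^{-6/5}+c_0\eta_k\chi_k+k^{-5/4}Z_k-O\big(k^{-5/4}+\gamma_k\chi_k+k^{-3/2}Z_k\big)\Big].$$

For large $J$ the bracket is at least $k^{-6/5}/2$. Now apply (26). □

### D. Proof of Theorem 1

Let $S$ be the set of HOL packets in phases $J+1,\dots,L$, and put $\Phi_L=\Gamma_\Psi(S)$. This is a bounded function of $x_1,\dots,x_L$. With primes denoting values after one epoch,

$$\Phi_L'-\Phi_L=\big[\Gamma_{\Psi'}(S')-\Gamma_{\Psi'}(S)\big]+P(\Psi'-\Psi). \tag{28}$$

Our bounds on $\Gamma_c$ are uniform in $c$, so they apply with $c=\Psi'$. We estimate the mean of the bracket in three parts.

*Successes.* By (18) and (19), removing one phase-$k$ packet lowers $\Gamma_c$ by at most $w_ky_k/x_k$. By (2), the expected loss is at most

$$r(1-\beta)\sum_k(1-k^{-2}/2)y_k .$$

*Exits.* In a collision, we first move all colliding packets up and then delete those that have reached phase $L+1$. By (18), each deletion costs at most $w_{L+1}\theta_{L+1}$. The expected cost is at most $rt\theta_{L+1}x_L$.

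*Upward moves.* Rank the packets in phases $J,\dots,L$ by decreasing phase, and perform the moves in this order. A packet that enters $S$ from phase $J$ increases $\Gamma_c$. If it is the first to move, the increase is at least

$$\delta_{J+1}P(1-e^{-\theta_{J+1}})\ge\frac{q^{-J-1}P}{J'A}.$$

By Lemma 5 all other moves also increase $\Gamma_c$, so we may count the first move only.

The probability that packet $i$ collides and moves first is at least $p_i(\beta-G^{(i)})$, where $G^{(i)}$ is the sum of the transmission probabilities of $i$ and the packets ranked before it. Use only the first $\hat x_k$ packets of each phase, with $\hat x_J=\min\{x_J,\lceil J^3A\rceil\}$. The expected gain, divided by $r$, is then at least

$$\beta\sum_{k>J}Y_kR_k+\frac{tP}{J'}\min\{\xi_J,J^3\}-\mathcal E,$$

where $\mathcal E$ collects the terms containing $G^{(i)}$.

To bound $\mathcal E$, note that $Y_kR_k=O(y_k)$ and $r\hat x_k=O(k)$ for $k>J$, and that $r\hat x_J=O(J^3)$. For $J<l\le L$ we have $P+\sum_{k<l}y_k=P_l$, and (21) gives $rq^lx_lP_l\le lq^ly_l$. Together with $G_{>L}\le q^J$, these facts show that

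$$\mathcal E+O(J^2)PG_{>J}\le O\Big(J^5q^JP+\sum_ll^3q^ly_l\Big)\le\frac P{2J^2}+\frac12\sum_ll^{-2}y_l . \tag{29}$$

Add the three estimates, apply Lemma 6, and add $P$ times (15), as (28) requires. The terms containing $\min\{\xi_J,J^3\}$ cancel. The errors in (29) are absorbed, because $tk^{-6/5}+(1-\beta)k^{-2}\ge k^{-2}$. Since $t(1-q)-(1-\beta)=t-1$, we obtain

$$\frac{\mathcal D\Phi_L}r\ge t-1+t(u+\alpha_L-\theta_{L+1}x_L)+tP\Big(\frac1J-\alpha_{J+1}-u-O(J^{-3/2})\Big).$$

The last bracket is positive for large $J$, because $1/J-\alpha_{J+1}\ge(J+1)^{-5/4}$. Hence

$$r^{-1}\mathcal D\Phi_L\ge(1+u)t-1+t(\alpha_L-\theta_{L+1}x_L). \tag{30}$$

Let $\Phi$ be the average of $\Phi_L/r$ over the integers $L\in[\varepsilon/(4u),B/u]$, with weights proportional to $1/\theta_{L+1}$. By (17), for large $J$,

$$\sum_L\frac{\alpha_L}{\theta_{L+1}}\ge(1-o(1))A\sum_Le^{-uL}\ge(1-\varepsilon)\frac Au=n\ge\sum_Lx_L .$$

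So the last term of (30) has a non-negative average, and (6) follows. □

## VII. BOUNDED DELAY CONDITION OF EXPONENTIAL BACKOFF

This section does not require $r$ to be small. Fix $a$, $\lambda>0$ and $q,r\in(0,1)$. Constants may depend on these parameters but not on $n$.

Let $\varphi$ be the fraction of nodes that are empty. Many empty nodes act like the infinite population of [6], and they jam the channel. Appendix II proves the following form of this fact: for each $\delta>0$ there is $T$ such that, for all large $n$ and every initial state, the values in epoch $T$ satisfy

$$E[\varphi_T(1-\beta_T)]\le\delta. \tag{31}$$

**Theorem 3.** *For fixed $a$, $\lambda>0$ and $q,r\in(0,1)$, and all sufficiently large $n$, the chain has no stationary regime with finite mean delay.*

Proof: Suppose that it has one, and let $W=W_1$. In the first mini-slot of an epoch, node 1 receives a packet independently of the state. If the node is non-empty, this packet must wait for the HOL packet to transmit, which takes $W/r$ epochs on average. Hence $EW<\infty$. The increments of $W^2$ and $WW_j$ are then integrable and have mean zero.

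For a non-empty node, (2) gives $\mathcal DW^2=rW[(\beta-s_1)/q^2-1]+s_1$. Since $Ws_1\le r$,

$$E[W(t-1)]\le-(1-q)EW+O(1). \tag{32}$$

For $j\ne1$, we have $\mathcal D(WW_j)=W\mathcal DW_j+W_j\mathcal DW+O(1)$. By symmetry, $E[W\mathcal DW_j]\ge-O(1)$. Averaging over $j$ and using (4) gives

$$E[W(1-\varphi)(t-1)]\ge-O(1+EW/n).$$

Subtract (32) and use $1-t\le1-\beta$ to obtain

$$E[W\varphi(1-\beta)]\ge\big(1-q-O(1/n)\big)EW-O(1).$$

The mean absolute change of $W$ in one epoch is $O(1)$. By stationarity and (31), the left side is therefore at most $\delta EW+O(T)$. Taking $\delta=(1-q)/2$ shows that $EW=O(1)$.

Consequently $\sum_jW_j\le n^{3/2}$ with probability $1-o(1)$. If also $\varphi\le1/2$, the Cauchy–Schwarz inequality gives $G\ge r\sqrt n/4$. Hence

$$E(1-\beta)\le2E[\varphi(1-\beta)]+o(1),$$

which tends to zero by (31). By (3), the mean number of departures per epoch tends to zero. The mean number of arrivals per epoch is at least $\lambda a$, which contradicts stationarity. □

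## VIII. CONCLUSION

For a sufficiently small initial transmission probability, buffered NP-CSMA with untruncated Exponential Backoff is stable at a positive input rate for every number of nodes. For $q\le1/2$, the throughput region predicted in [1] is asymptotically exact as $r\to0$ and $nr\to\infty$. At each fixed input rate covered by Theorem 2(a), all sufficiently large networks are positive recurrent and have infinite mean delay. The distinction drawn in [1] between stable throughput and bounded delay is thus sharper than the independence model suggests.

Our proof gives no practical value for $r_0$, and it does not cover immediate first transmission ($r=1$). For $q>1/2$, the exact threshold remains open.

## APPENDIX I. SHARP FLUID INEQUALITY FOR $q\le1/2$

We complete the proof of Lemma 2. Let $q\le1/2$ and $\sigma=f(q)$, so that $\ell_*=0$ and $d\le2/3$. Hold $\beta$ fixed, and regard $D$ as a function of $z=(z_1,\dots,z_{J+1})$.

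The last two terms of (9) are minus a linear combination of $(F_i-F_{i+1})/F_k$, $k\le i\le J$. The coefficients are $(1-\beta q)q^{i-k}$ for $i<J$ and $q^{J-k}$ for $i=J$. They are non-increasing in $i$, because $1-\beta q\ge q$. Summation by parts turns these terms into a constant plus a non-negative combination of the ratios $F_i/F_k$. Each ratio is the exponential of an affine function of $z$. Since every $b_m\ge1$, the function $D-t\sum_me^{z_m}$ is convex. Thus

$$D(z)\ge D(0)+\nabla D(0)\cdot z+t\sum_m(e^{z_m}-1-z_m). \tag{33}$$

The point $z=0$ corresponds to $\xi_0=\dots=\xi_J=1$. Near it,

$$D=\sum_{i=1}^J\pi_i\Big(t\,\frac{\xi_{i-1}}{\xi_i}-1\Big)+(1-q^{J+1})t\xi_J,\qquad\pi_i=\sum_{k=1}^ib_kq^{i-k}\frac{g_i}{F_k}.$$

Here $\sum_i\pi_i=\Omega$, and $\pi_i=1-q^i$ at $z=0$ by (11). Therefore

$$D(0)=(t-1)\sum_{i=1}^J(1-q^i)+(1-q^{J+1})t,\qquad\nabla D(0)=t\nabla F_0(0)+(t-1)\nabla\Omega(0).$$

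We have $\nabla F_0(0)\cdot z=\ell_0$. The terms with $i>J$ that were added to $H_k$ before (12) sum to $q^{2(J+1-k)}e^{-\ell_k}/(1+q)$. Removing them again and using (11) gives

$$\frac{\partial\Omega}{\partial z_m}(0)=d(1-q^{m-1})\big(1+q^{2(J-m)+3}\big)=d+\Delta_m,\qquad-dq^{m-1}\le\Delta_m\le dq^{2(J-m)+3}.$$

Hence $\nabla D(0)\cdot z=(t+d(t-1))\ell_0+(t-1)\sum_m\Delta_mz_m$. By (14) and (33), inequality (13) holds with $J''=\sum_{i=1}^J(1-q^i)+1+C_1$, provided that

$$K(t)+\sum_m\big[(t-1)\Delta_mz_m+t(e^{z_m}-1-z_m)\big]\ge0. \tag{34}$$

*Case $t\ge0.3$.* For $z\ge-\Lambda$ we have $e^z-1-z\ge z^2/(2+\Lambda)$. Moreover, $\sum_m\Delta_m^2\le1.6d^2$ and $(2+\Lambda)d\le1.8$. Completing squares shows that the sum in (34) is at least $-0.72d(t-1)^2/t$.

The standard bounds $t\ln t-t+1\ge\frac{3(t-1)^2}{2(t+2)}$ and $(t-1)\ln t\ge\frac{2(t-1)^2}{t+1}$, together with $d\le2/3$, give

$$K(t)\ge\frac{d(t-1)^2}t\Big[\frac{9t}{4(t+2)}+\frac{2t}{t+1}\Big].$$

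The bracket increases with $t$ and exceeds $0.75$ at $t=0.3$. This proves (34).

*Case $t<0.3$.* The terms with $\Delta_m\le0$ sum to at least $-(1-t)d\Lambda/(1-q)$. Since $\Lambda/(1-q)\le q^{-1/2}$, this is at least $-(1-t)\sqrt{4d/3}$.

The positive $\Delta_m$ are each at most $1/3$, and their sum is at most $2d/3$. Minimizing over $z_m$ shows that each corresponding term is at least $-(1-t)\Delta_m\ln\frac{1+2t}{3t}$. The left side of (34), divided by $1-t$, is therefore at least

$$1-\frac{t\ln(1/t)}{1-t}+d\Big[\frac13\ln\frac1t+\frac23\ln\frac3{1+2t}\Big]-\sqrt{\frac{4d}3}\ \ge\ 0.48+0.82d-\sqrt{\frac{4d}3}.$$

This is non-negative, because $4\cdot0.48\cdot0.82>4/3$. □

## APPENDIX II. JAMMING BY FRESH PACKETS

We prove (31) by adapting the argument of Aldous [6]. Consider first an unbuffered system that starts empty and receives a Poisson number of packets, with mean $\nu>0$, in each epoch. Draw in advance the times at which each packet would transmit if it never succeeded. By induction on time, additional packets or transmissions can only postpone departures. We show that $G\to\infty$ almost surely.

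By (3), there is $G_*$ such that an epoch with $G\ge G_*$ is a success with probability at most $\nu/32$. Ignoring departures, a packet of age at most $2w$ has $Eq^{-k}\le3w/q$. So with probability at least $1/2$ its transmission probability is at least $rq/(6w)$. Call such a packet *loud*.

Let $\mathcal W_j$ be the set of powers of two in $[\sqrt j,j/4]$. Call epoch $j$ *bad* if, for some $w\in\mathcal W_j$, one of the following occurs:

- Fewer than $\nu w/4$ of the packets born in $[j-2w,j-w)$ are loud at $j$, ignoring departures.
- More than $\nu w/8$ of the epochs in $[j-2w,j)$ have both $G\ge G_*$ and a success.

By Chernoff bounds, epoch $j$ is bad with probability $O(e^{-c\sqrt j})$ for some $c>0$, even conditionally on the births in epoch 0. If $j$ is not bad and $G\ge G_*$ throughout $[j/2,j)$, then $G\ge|\mathcal W_j|\,rq\nu/48$ in epoch $j$.

Choose $j_0$ so that this bound exceeds $G_*$ for $j\ge j_0$, and so that the probabilities of bad epochs $j\ge j_0$ sum to less than $1/2$. A sufficiently large batch of births in epoch 0 forces $G\ge G_*$ throughout $[1,j_0]$. By induction, $G\to\infty$ with positive probability.

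Let $\mathcal A_m$ be the event that $G\to\infty$ in the system fed only by packets born from epoch $m$ on. These events decrease in $m$ and have equal probabilities. So $\mathcal A_0$ coincides almost surely with a tail event, and Kolmogorov's zero-one law gives it probability one.

Now take $\nu=\lambda a\delta/2$, and choose $T$ so that epoch $T$ of the unbuffered system is idle with probability at most $\delta/2$. In the buffered network, $\varphi_T\le\varphi_0+T/n$. Hence (31) holds for large $n$ if $\varphi_0\le\delta/2$.

Otherwise, fix $\lfloor\delta n/2\rfloor$ empty nodes. Consider the packets they receive in the first mini-slot of each of the first $T$ epochs. As $n\to\infty$, the numbers of these packets converge in total variation to independent Poisson variables with mean $\nu$. With probability tending to one, each of the packets finds its node empty. They then evolve as in the unbuffered system with additional transmissions. So epoch $T$ is idle with probability at most $\delta/2+o(1)$, uniformly in the initial state, which proves (31). □
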